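\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,mathtools,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[a4paper,margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\Exp}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\setC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\meet}{\mathsf m}
\newcommand{\bX}{\mathbf X}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\wsum}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title[Optimal rates for weight harmonization]{Optimal rates for weight harmonization of geometrically ergodic Markov chains}
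\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weight harmonization uses coupled Markov chains to bound the $f$-divergence between a target and the law of a sampler.
This bound was known to decay exponentially only if two chains meet in one step with probability at least $p$ from every pair of states, which forces uniform ergodicity, and the known exponent was of order $p^3$.
We prove exponential decay for geometrically ergodic chains that can meet only locally, with constants that do not depend on the number of chains.
Under a drift condition with rate $\beta$, and with at least $1/p$ pairs, the exponent has order $\min\{p,\beta/\log(e/\beta)\}$.
This order is optimal for $p\le\beta$, including the logarithm.
Under the original assumption we find the exact worst-case rate for every number of chains.
We also obtain polynomial rates for slower samplers, and show that the diagnostic is asymptotically valid for every $f$-divergence without moment conditions.
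\end{abstract}
\maketitle

\section{Introduction}
\subsection{Coupling-based diagnostics and their speed}
A convergence diagnostic for Markov chain Monte Carlo (MCMC) has two duties.
It should be large while the law $\mu_t$ of the chain is far from the target $\pi$, and it should become small soon after $\mu_t$ has approached $\pi$.
Couplings have served this purpose since \citet{johnson}.
In particular, \citet{biswas} bound the total variation distance by a functional of the meeting time of two lagged chains.
The speed of their bound is that of the tail of this meeting time, which is geometric when the kernel has a geometric drift and the chains can meet from a level set of the drift function \citep[Proposition~3.4 of the arXiv version]{jacob}.

\citet{cd} reach general $f$-divergences by \emph{weight harmonization}.
They run $N$ coupled pairs of chains carrying importance weights.
Two chains that meet average their weights and receive new partners, and the dispersion of the weights is the diagnostic.
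Their Theorems~2.3 and~4.3 address the first duty: under integrability conditions, the diagnostic is an upper bound as $N\to\infty$.
Their Theorem~4.11 addresses the second.
If a pair meets in one step with probability at least $p$ \emph{from all states}, then the normalized weights $W_t$ approach the uniform vector $\bar W$ at the speed
\begin{equation}\label{eq:old}
\Exp\|W_t-\bar W\|_2^2=\mathcal O\{(1-p^3/2)^{t/2}\}.
\end{equation}
As they point out, this hypothesis fails in two of their three experiments.
They expect exponential decay under conditions like those of \citet{biswas} and \citet{jacob}, and leave the question open in their Section~6.1.
They also observe that the diagnostic worsens as $N$ grows, and conjecture in their Section~5.1 that it settles to a limit which is still informative.
\citet{phan} have since accelerated the method empirically with multi-marginal couplings, but we know of no rate beyond~\eqref{eq:old}.

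Repeated averaging is well understood when the averaged coordinates are drawn independently at each step; see \citet{boyd}, \citet{aldous}, \citet{chatterjee} and \citet{caputo}.
Harmonization does not have this structure.
Positions determine when averaging happens, and a chain takes its next partner from those that met at the same instant.
It may therefore be handed a partner far in the tails, and it cannot share its weight until the two have met.

\subsection{Contributions}
Our main result, Theorem~\ref{thm:main}, proves exponential decay for the unmodified algorithm under a drift condition and a local meeting condition.
It applies to every $V$-geometrically ergodic kernel whose meeting probability is bounded below on compact sets (Corollary~\ref{cor:geometric}).
The exponent stays bounded away from zero as $N\to\infty$, and Theorem~\ref{thm:optimal} shows that its order cannot be improved when the meeting probability is at most the drift rate.
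Under the hypothesis of~\eqref{eq:old}, Theorem~\ref{thm:uniform} gives the exact worst-case factor per iteration, which tends to $1-p/2$.
Theorem~\ref{thm:slow} treats subgeometric chains.
Theorem~\ref{thm:limit} identifies the conjectured limit and extends the validity of the diagnostic to all $f$-divergences, including the reverse Kullback--Leibler divergence.

Section~\ref{sec:averaging} recalls the algorithm and describes its limit.
Section~\ref{sec:theory} states the results.
Section~\ref{sec:examples} gives two examples, the second showing that geometric meeting times alone would not suffice.
Section~\ref{sec:discussion} discusses what remains open.
The proofs are collected in the supplements after the references.

\subsection{Notations and assumptions}
The state space $\mathcal X$ is Polish, $K$ is a $\pi$-invariant Markov kernel, and $\mu_t=\mu_0K^t$.
We fix a coupling $\bar K$ of $K$ with itself and write
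\[
\meet(x,y)=\Prob(X'=Y'),\qquad (X',Y')\sim\bar K(x,y,\cdot,\cdot).
\]
The coupling is \emph{faithful} if $\meet(x,x)=1$ for all $x$.
Neither faithfulness nor symmetry is assumed.
Whenever importance weights appear, $\mu_0$ and $\pi$ are mutually absolutely continuous and $\psi=\dd\pi/\dd\mu_0$.
The function $f$ is convex and finite on $(0,\infty)$ with $f(1)=0$, and $D_f(\pi\|\mu)=\int f(\dd\pi/\dd\mu)\,\dd\mu$.
Total variation takes values in $[0,1]$.
There are $N\ge2$ pairs and $M=2N$ chains.

\section{Harmonization as random averaging}\label{sec:averaging}
\subsection{The algorithm}
We recall Algorithm~1 of \citet{cd}.
Draw $X_0^1,\dots,X_0^M$ independently from $\mu_0$ and put $w_0^m=\psi(X_0^m)$.
At time $t$, pair $n$ consists of the chains $n$ and $N+A_t^n$, where $A_t$ is a permutation of $\{1,\dots,N\}$ and $A_0$ is the identity.
Write $\bX_t^n\in\mathcal X^2$ for its two positions.
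An iteration has three steps.
\begin{enumerate}
\item Move the pairs independently with $\bar K$. Call the set $C_{t+1}$ of pairs whose new positions coincide the \emph{pool}.
\item In each pair of the pool, replace both weights by their average.
\item Draw a uniform permutation $\sigma$ of the pool and put $A_{t+1}^n=A_t^{\sigma(n)}$ for $n\in C_{t+1}$. The other pairs stay together.
\end{enumerate}
A variant uses a uniform derangement when $|C_{t+1}|\ge2$.
Our results cover both rules unless stated otherwise.
Let $\F_t$ be the history up to time $t$, including $A_t$.
The mean weight $\hat Z=M^{-1}\sum_mw_t^m$ does not change with $t$.
The normalized weights and the diagnostic are
\[
W_t^m=\frac{w_t^m}{M\hat Z},\qquad \hat D_f(t)=\frac1M\sum_{m=1}^Mf(MW_t^m).
\]
They do not require the normalizing constant of $\pi$.
For $f(x)=(x-1)^2$ the diagnostic is $\hat\chi^2(t)=M\|W_t-\bar W\|_2^2$, and for $f(x)=|x-1|/2$ we write $\hat D_\tv(t)$.

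\subsection{Separating the dynamics from the initial weights}
Positions and pairings do not depend on the weights.
Hence $w_t=H_tw_0$ for a random doubly stochastic matrix $H_t$, which can be applied to any vector.
Write $\var(g)=M^{-1}\sum_m(g^m-\bar g)^2$, where $\bar g$ is the mean of the coordinates, and define
\[
\Theta_N(t)=\sup_g\Exp[\var(H_tg)],
\]
the supremum being over $\F_0$-measurable $g\in[0,1]^M$.
This definition makes sense for any $\mu_0$.
Taking $g=W_0$ gives $\Exp\|W_t-\bar W\|_2^2\le M\Theta_N(t)$, so a bound on $\Theta_N$ gives one of the form~\eqref{eq:old}.
The next lemma gives comparisons that are uniform in $N$.
Let $\kappa_a\le M$ be the $L^a$ norm of the random variable $MW_0^1$.

\begin{lemma}\label{lem:transfer}
For $a\in(2,\infty]$ and $L>0$,
\[
\Exp[\hat\chi^2(t)]\le4\kappa_a^2\,\Theta_N(t)^{1-2/a},\qquad
\Exp[\hat D_\tv(t)]\le \tfrac12L\,\Theta_N(t)^{1/2}+\Exp(MW_0^1-L)_+.
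\]
The variables $MW_0^1$, $N\ge2$, are uniformly integrable.
If $\mu_0(\psi^a)<\infty$ for some $a\in(1,\infty)$, then $\sup_N\kappa_a<\infty$.
\end{lemma}

\subsection{Infinitely many chains}\label{subsec:limit}
The \emph{state} of a pair consists of the positions and weights of its two members.
We define laws $\nu_t$ on such states recursively.
Under $\nu_0$ the members are independent copies of $(X,\psi(X))$ with $X\sim\mu_0$.
Given $\nu_t$, apply steps (1) and (2) to a single pair and call the resulting law $\nu_t'$.
Let $\alpha_t$ be the probability that this pair has met, and $\lambda_t$ the conditional law of its common position and weight on that event.
Set
\begin{equation}\label{eq:meanfield}
\nu_{t+1}=\nu_t'(\,\cdot\cap\{\text{no meeting}\})+\alpha_t\,\lambda_t\otimes\lambda_t,
\end{equation}
where the last term is absent if $\alpha_t=0$.
Let $(\xi_t,\omega_t)$ be the position and weight of a uniformly chosen member of a pair with law $\nu_t$.
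We have propagation of chaos, in the sense of \citet{sznitman}.

\begin{lemma}\label{lem:chaos}
For fixed $t$ and $k$, the law of the states of the first $k$ pairs converges to $\nu_t^{\otimes k}$ in total variation as $N\to\infty$.
For bounded measurable $F$, the average $M^{-1}\sum_mF(X_t^m,w_t^m)$ converges to $\Exp[F(\xi_t,\omega_t)]$ in $L^2$.
The same holds for any $\mu_0$ if $\psi$ is replaced by any measurable real function.
\end{lemma}

\section{Theoretical results}\label{sec:theory}
\subsection{Exponential convergence under a drift condition}
\begin{assumption}[Drift and local meeting]\label{ass:drift}
There are a measurable $V:\mathcal X\to[0,\infty)$ and constants $\beta,p\in(0,1]$ and $R>4$ such that
\[
KV\le(1-\beta)V+\beta,\qquad\text{and}\qquad \meet(x,y)\ge p\quad\text{whenever }V(x)+V(y)\le R.
\]
\end{assumption}
Any inequality $KV\le(1-\beta)V+b$ takes this form after rescaling $V$.
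The hypothesis of~\eqref{eq:old} is the case $V=0$, $\beta=1$.
The number of pairs enters the rates through
\[
q_N=\frac{Np-1+(1-p)^N}{N-1},
\]
which tends to $p$ and satisfies
\begin{equation}\label{eq:q}
\max\{p^2,\tfrac13p\min(1,Np)\}\le q_N\le p.
\end{equation}

\begin{theorem}[Exponential convergence]\label{thm:main}
Under Assumption~\ref{ass:drift}, there are constants $c,C>0$ depending only on $R$ such that, for all $N\ge2$ and $t\ge0$,
\[
\Theta_N(t)\le C\{1+\mu_0(V)\}\,e^{-\eta t},\qquad \eta=c\min\Big\{q_N,\frac{\beta}{\log(e/\beta)}\Big\}.
\]
In particular, if $\mu_0(V)<\infty$, then $\Exp\|W_t-\bar W\|_2^2=\mathcal O(e^{-\eta t})$.
\end{theorem}

No explicit drift function is needed in order to apply the theorem.

\begin{corollary}\label{cor:geometric}
Suppose that there are $V_0\ge1$ with $\pi(V_0)+\mu_0(V_0)<\infty$, $C_0<\infty$ and $\rho\in[0,1)$ such that
\[
\sup_{|\varphi|\le V_0}|K^t\varphi(x)-\pi(\varphi)|\le C_0\rho^tV_0(x)<\infty\qquad\text{for all }x,t.
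\]
Suppose also that $\meet$ is bounded away from zero on compact sets.
Then Assumption~\ref{ass:drift} holds with $\mu_0(V)<\infty$.
Moreover, $\sup_N\Exp[\hat D_f(t)]$ decays exponentially in $t$ for every $f$ such that
\begin{equation}\label{eq:moment}
\sup_N\Exp\big[(MW_0^1)^a+|f(MW_0^1)|^a\big]<\infty\qquad\text{for some }a>1.
\end{equation}
\end{corollary}

The conditions on $K$ and $\bar K$ are implied by Assumptions~5 and~7 of \citet{cd}.
Condition~\eqref{eq:moment} concerns time zero only.
It holds for the total variation, squared Hellinger and Kullback--Leibler divergences if $\mu_0(\psi^b)<\infty$ for some $b>1$, and for the chi-squared divergence if one can take $b>2$.
For the reverse Kullback--Leibler divergence it holds if $\mu_0(\psi^b+|\log\psi|^b)<\infty$ for some $b>1$.

Conversely, if $\mu_0(\psi^2)<\infty$ and $\Exp[\hat\chi^2(t)]$ decays exponentially for even one $N$, then the chain itself converges geometrically from $\mu_0$.

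\begin{proposition}\label{prop:converse}
For all $N$ and $t$, $(1-1/M)\|\mu_t-\pi\|_\tv\le\Exp[\hat Z\hat D_\tv(t)]$.
If $\mu_0(\psi^2)<\infty$, the right-hand side is at most $\frac12\{\mu_0(\psi^2)\Exp[\hat\chi^2(t)]\}^{1/2}$.
\end{proposition}

\subsection{Optimality of the rate}
For $N\ge1/p$, the exponent in Theorem~\ref{thm:main} has order $\min\{p,\beta/\log(e/\beta)\}$.
The meeting time of a single pair has a tail exponent of order at least $\min\{p,\beta\}$.
The additional logarithm is a real cost of exchanging partners.

\begin{theorem}[Optimal order]\label{thm:optimal}
For each $R>4$ there is $C_R<\infty$ with the following property.
For all $0<p\le\beta\le1$ there are a kernel $K$, a faithful coupling $\bar K$ and a law $\mu_0$ which satisfy Assumption~\ref{ass:drift} with $\mu_0(V)=0$, and for which any bound $\liminf_N\Theta_N(t)=\mathcal O(e^{-\eta t})$ has
\[
\eta\le C_R\min\Big\{p,\frac\beta{\log(e/\beta)}\Big\}.
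\]
\end{theorem}

Under the hypothesis of~\eqref{eq:old}, the worst case can be computed exactly.

\begin{theorem}[Exact rate under uniform coupling]\label{thm:uniform}
If $\meet\ge p>0$ everywhere, then
\[
\Exp\big[\|W_t-\bar W\|_2^2\mid\F_0\big]\le2(1-q_N/2)^t\,\|W_0-\bar W\|_2^2 .
\]
With uniform permutations, the factor $1-q_N/2$ cannot be reduced for any $N$ or $p$, whatever the constant in front.
\end{theorem}

Since $q_N\ge p^2$, this factor is always strictly smaller than the factor $(1-p^3/2)^{1/2}$ in~\eqref{eq:old}.
For large $N$ and small $p$, the exponent improves from about $p^3/4$ to about $p/2$.

\subsection{Chains that converge more slowly}
Define $b(k)=\sup_t\int\mu_t(\dd x)\|K^k(x,\cdot)-\pi\|_\tv$.

\begin{theorem}\label{thm:slow}
Suppose that $\meet\ge p>0$ on $\setC\times\setC$ for a set $\setC$ with $\pi(\setC)\ge7/8$.
Then, for all $N$, $t$ and $k$,
\[
\Theta_N(t+2k+2)\le(1-p^3/44)\,\Theta_N(t)+3b(k).
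\]
If $\|K^k(x,\cdot)-\pi\|_\tv\to0$ for every $x$, then $\sup_N\Theta_N(t)\to0$.
If $b(k)=\mathcal O(k^{-r})$ with $r>0$, then $\sup_N\Theta_N(t)=\mathcal O(t^{-r})$.
\end{theorem}

Theorem~4.10 of \citet{cd} proves convergence for each fixed $N$, without a rate.
Theorem~\ref{thm:slow} makes it uniform in $N$ and needs no separate hypothesis on meeting times.

\subsection{Validity for all divergences and all times}
Put $D_f^\infty(t)=\Exp[f(\omega_t)]\in[0,\infty]$, with $\omega_t$ as in Section~\ref{subsec:limit}.

\begin{theorem}[Limit of the diagnostic]\label{thm:limit}
Let $\mu_0$ and $\pi$ be mutually absolutely continuous, and let $N\to\infty$.
\begin{enumerate}
\item[(i)] For every $f$ and $t$, we have $D_f^\infty(t)\ge D_f(\pi\|\mu_t)$, and $\Prob\{\hat D_f(t)\le z\}\to0$ for every $z<D_f^\infty(t)$.
For every $\varphi\in L^1(\pi)$, $\sum_mW_t^m\varphi(X_t^m)\to\pi(\varphi)$ in probability.
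\item[(ii)] If $\mu_0(|f(c\psi)|)<\infty$ for all $c$ near $1$, then $\hat D_f(t)\to D_f^\infty(t)$ in probability.
\item[(iii)] If in addition $\sup_N\Theta_N(t)\to0$ as $t\to\infty$, then $D_f^\infty(t)$ decreases to zero and $\sup_t|\hat D_f(t)-D_f^\infty(t)|\to0$ in probability.
Consequently, for each $\varepsilon>0$,
\[
\Prob\big\{\hat D_f(t)>D_f(\pi\|\mu_t)-\varepsilon\text{ for all }t\ge0\big\}\to1.
\]
\end{enumerate}
\end{theorem}

Part (i) removes the moment, boundedness and smoothness conditions from Theorem~4.3 and Corollaries~4.4 and~4.5 of \citet{cd}.
It also gives $D_f^\infty(t)\le\liminf_N\Exp[\hat D_f(t)]$, so the limit decays exponentially in the setting of Corollary~\ref{cor:geometric}.
Together with (ii), this confirms their conjecture of an informative limit in that setting.
Part (iii) justifies stopping the sampler when the diagnostic first falls below a threshold.

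\section{Illustrations}\label{sec:examples}
\subsection{The Gaussian autoregression}
Take $\pi=\mathcal N(0,I_d)$ and $K(x,\cdot)=\mathcal N\{\rho x,(1-\rho^2)I_d\}$ with $0<\rho<1$, under any maximal coupling.
This is the first experiment of \citet{cd}, and~\eqref{eq:old} does not apply because $\inf\meet=0$.
For $V(x)=|x|^2/d$ we have $KV=\rho^2V+1-\rho^2$.
If $V(x)+V(y)\le5$, then $|x-y|^2\le10d$.
Assumption~\ref{ass:drift} therefore holds with
\[
R=5,\qquad\beta=1-\rho^2,\qquad p=2\Phi\Big(-\frac{\rho\sqrt{10d}}{2\sqrt{1-\rho^2}}\Big),
\]
where $\Phi$ is the standard normal distribution function.
For their initial law $\mathcal N(10\cdot1_d,5I_d)$, the function $\psi$ is bounded and $\log\psi$ has all moments.
The expected diagnostics for all five divergences listed after Corollary~\ref{cor:geometric} thus decay exponentially, uniformly in $N$.

\subsection{A perfect sampler that does not harmonize}\label{subsec:periodic}
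The local meeting condition cannot be replaced by a bound on meeting times.
Let $\pi$ be uniform on $[0,1)$, with halves $I_0=[0,1/2)$ and $I_1=[1/2,1)$, and let $K(x,\cdot)=\pi$.
To move $(x,y)$, draw $X'\sim\pi$ and choose $Y'$ as follows.
\begin{itemize}
\item If $x=y$, put $Y'=X'$.
\item If $x\ne y$ lie in the same half, put $Y'=X'+1/2$ modulo $1$.
\item If they lie in different halves, put $Y'=X'$ when $X'\in I_0$, and otherwise draw $Y'$ independently and uniformly on $I_1$.
\end{itemize}
This coupling is faithful, and its meeting time satisfies $\Prob(\tau>2k)\le2^{-k}$ from every pair of states.
Let $\mu_0$ have density $1/2$ on $I_0$ and $3/2$ on $I_1$.

\begin{proposition}
In this example, $\mu_t=\pi$ and $D_\tv^\infty(t)\ge1/8$ for all $t\ge1$.
\end{proposition}
\begin{proof}
Call a pair split if its members lie in different halves.
Meeting positions are uniform on $I_0$, so the two positions are almost surely distinct under every $\nu_t$, and pairs formed from the pool are not split.
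Hence~\eqref{eq:meanfield} sends split pairs to unsplit pairs and conversely, preserving the mass and mean weight of each class.
The class that is split at time zero has mass $3/8$ and mean weight $(2+2/3)/2=4/3$.
Thus $D_\tv^\infty(t)=\Exp(\omega_t-1)_+\ge\frac38\cdot\frac13$.
\end{proof}

\section{Discussion}\label{sec:discussion}
\subsection{Summary}
Harmonization inherits geometric and polynomial convergence from the sampler, uniformly in the number of chains, as long as pairs can meet in one step from a large enough set.
Such a condition lets chains that met at different times join the same pool later.
Without it, the population can divide into groups that stop communicating in the limit, as in Section~\ref{subsec:periodic}.

\subsection{Remaining questions}
We have not determined the optimal order when $p$ is much larger than $\beta$.
Our proof needs $R>4$ because it compares two pairs at once, whereas $R>2$ suffices for a single pair \citep{hairer}.
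We do not know whether this gap is necessary.
The coupling that attains the rate in Theorem~\ref{thm:uniform} is not faithful for $p<1$, and faithful couplings may do better when $Np$ is small.
Finally, $p$ is often tiny in high dimension, so Theorem~\ref{thm:main} is a worst-case guarantee and should not be read as a prediction of run lengths.

\appendix
\renewcommand{\appendixname}{Supplement}

\section{Variance within and between pairs}\label{app:variance}
We use two elementary facts throughout.
First, each pair has one member in $\{1,\dots,N\}$, so $X^1,\dots,X^N$ are independent Markov chains with kernel $K$.
The same is true of $X^{N+1},\dots,X^{2N}$.
Second, let $u_t=H_tu_0$ with $u_0$ being $\F_0$-measurable.
For convex $F\ge0$ and measurable $\varphi\ge0$,
\begin{equation}\label{eq:convex}
\Exp\Big[\sum_mF(u_{t+k}^m)\varphi(X_{t+k}^m)\Bigm|\F_t\Big]\le\sum_mF(u_t^m)K^k\varphi(X_t^m).
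\end{equation}
Indeed, weights are averaged only at a common position, so averaging cannot increase the sum.
Each chain moves with $K$, which gives the case $k=1$, and the general case follows by iteration.
For affine $F$ there is equality, without sign conditions if $\varphi$ is bounded.
The linear and quadratic cases of~\eqref{eq:convex} appear in \citet{cd}.

Now fix an $\F_0$-measurable $g\in[0,1]^M$ and let $u_t=H_tg-\bar g$.
Then $|u_t^m|\le1$ and $\sum_mu_t^m=0$.
Write the two coordinates of $u_t$ in pair $n$ as $s_t^n\pm d_t^n$, and put
\[
S_t=\frac1N\sum_n(s_t^n)^2,\qquad Q_t=\frac1N\sum_n(d_t^n)^2,\qquad E_t=\var(H_tg)=S_t+Q_t.
\]
This decomposition is also used in the proof of~\eqref{eq:old}.
We follow its two parts separately, using the fact that $S_t$ is monotone by itself.
Time indices are omitted when they are clear.

A meeting of pair $n$ lowers $E_t$ by $(d_t^n)^2/N$.
The new pair $i\in C_{t+1}$ has coordinates $s^i$ and $s^{\sigma(i)}$.
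Hence $E_t$ is non-increasing, and
\begin{equation}\label{eq:delta}
\Delta_t:=S_t-S_{t+1}=\frac1N\sum_{i\in C_{t+1}}(d_{t+1}^i)^2=\frac1{4N}\sum_{i\in C_{t+1}}(s_t^i-s_t^{\sigma(i)})^2\in[0,Q_{t+1}].
\end{equation}
For distinct $i,j\in C_{t+1}$, the probability that $\sigma(i)=j$ is $1/|C_{t+1}|$ for permutations and $1/(|C_{t+1}|-1)$ for derangements.
Let $G_t=\{n:\meet(\bX_t^n)\ge p\}$.

\begin{lemma}\label{lem:pool}
The bounds~\eqref{eq:q} hold, and
\[
\Exp[\Delta_t\mid\F_t]\ge\frac{q_N}{4N^2}\sum_{i,j\in G_t}(s_t^i-s_t^j)^2.
\]
There is equality if $\meet\equiv p$ and permutations are uniform.
\end{lemma}
\begin{proof}
For a set $J$ of pairs define
\[
\mathcal V(J)=\frac1{2|J|}\sum_{i,j\in J}(s^i-s^j)^2=\min_z\sum_{i\in J}(s^i-z)^2,
\]
with $\mathcal V(\emptyset)=0$.
The second expression is non-decreasing in $J$.
The average of~\eqref{eq:delta} over $\sigma$ is at least $\mathcal V(C_{t+1})/(2N)$, with equality for permutations.
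Given $\F_t$, the pairs meet independently.
So $C_{t+1}$ can be coupled to contain a set $J$ that includes each element of $G_t$ independently with probability $p$.
If $k=|G_t|\ge2$, then
\[
\Exp[\mathcal V(J)\mid\F_t]=\frac{c_k}2\sum_{i,j\in G_t}(s^i-s^j)^2,\qquad c_k=p^2\,\Exp\Big[\frac1{2+\Bin(k-2,p)}\Big].
\]
The case $k\le1$ is trivial.
Clearly $c_k\ge c_N$.
Since $c_k$ is the expectation of $\one\{i,j\in J\}/|J|$ for distinct $i,j\in G_t$, summing over $i\ne j$ when $k=N$ gives
\[
N(N-1)c_N=\Exp\{\Bin(N,p)-1\}_+=(N-1)q_N.
\]
This proves the inequality and the case of equality.
Jensen's inequality gives $q_N\ge Np^2/\{2+(N-2)p\}$, which implies the lower bound in~\eqref{eq:q}.
The upper bound follows from $(k-1)_+\le k(N-1)/N$ for $0\le k\le N$.
\end{proof}

The quantity $q_N$ is the analogue of the $L^2$ contraction coefficient for block averages; compare \citet{caputo}.

\begin{lemma}\label{lem:poincare}
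Let $\phi:\mathcal X\to[0,1]$ be such that $\meet(x,y)\ge p$ whenever $\phi(x)+\phi(y)<1$.
For every $\theta>0$,
\[
E_t\le\frac2{q_N}\Exp[\Delta_t\mid\F_t]+\Big(3+\frac2\theta\Big)Q_t+\frac2M\sum_m\big\{(1+\theta)(u_t^m)^2+E_t\big\}\phi(X_t^m).
\]
\end{lemma}
\begin{proof}
Since $\sum_js^j=0$, we have $S_t=(2N^2)^{-1}\sum_{i,j}(s^i-s^j)^2$.
By Lemma~\ref{lem:pool}, the terms with $i,j\in G_t$ contribute at most $2q_N^{-1}\Exp[\Delta_t\mid\F_t]$.
With $\bX_t^i=(x_i,y_i)$, the others contribute at most
\[
\frac1{N^2}\sum_{i\notin G_t}\sum_j(s^i-s^j)^2=\frac1N\sum_{i\notin G_t}\{(s^i)^2+S_t\}\le\frac1N\sum_i\{(s^i)^2+E_t\}\{\phi(x_i)+\phi(y_i)\}.
\]
For either member $m$ of pair $i$ we have $(s^i)^2\le(1+\theta)(u^m)^2+(1+1/\theta)(d^i)^2$.
Apply this to the member at which $\phi$ is evaluated, use $\phi\le1$ in the terms containing $d^i$, and add $Q_t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} (Exponential convergence)}
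By Lemma~\ref{lem:poincare}, the main task is to control $Q_t$, the variance held in pairs that are waiting to meet.
Lemma~\ref{lem:waiting} bounds the wait in terms of the starting positions.
Lemma~\ref{lem:partner} shows that new partners are not too far away when $G_t$ is large, and Lemma~\ref{lem:rare} handles the times at which $G_t$ is small.

We may assume $\mu_0(V)<\infty$.
Put $\epsilon=\min\{q_N,\beta/\log(e/\beta)\}$ and $\eta=c\epsilon$, where $c\le1/16$ is chosen below.
The function $x\log(e/x)$ increases on $(0,1]$, so
\begin{equation}\label{eq:eps}
\epsilon\le\min(p,\beta),\qquad\epsilon\log(e/\epsilon)\le2\beta.
\end{equation}
Let $v(x,y)=\{V(x)+V(y)\}/2$, which satisfies $\bar Kv\le(1-\beta)v+\beta$, and define
\[
\bar V_t=\frac1M\sum_mV(X_t^m),\qquad\Gamma_t=\frac1M\sum_m(u_t^m)^2V(X_t^m),\qquad
B_t=\frac1N\sum_{n\in C_{t+1}}(d_{t+1}^n)^2\sqrt{v(\bX_{t+1}^n)}.
\]
For a single pair moving with $\bar K$ from $z\in\mathcal X^2$, let $\tau\ge1$ be the first positive time at which its positions coincide.

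\begin{lemma}\label{lem:waiting}
For each $\delta\in(0,1)$ there are $L\ge1$ and $c_0>0$, depending only on $\delta$, such that for $c\le c_0$,
\[
h(z):=\sum_{k\ge0}e^{\eta k}\,\Prob_z(\tau>k)\le\frac L\epsilon+\delta\epsilon\sqrt{v(z)}.
\]
\end{lemma}
\begin{proof}
Following the idea of \citet{hairer}, take $F=1+\epsilon v/(2\beta)\le1+v/2$.
Let $\bar K_\circ$ be $\bar K$ killed at a meeting.
Then
\[
\bar K_\circ F\le F-\epsilon\big[\one\{v\le R/2\}+(v-1)/2\big]\le(1-\epsilon/4)F.
\]
Indeed, the bracket equals $(1+v)/2$ if $v\le R/2$, and it is at least $1/4+v/8$ if $v\ge2$.
Thus $\Prob_z(\tau>k)\le e^{-\epsilon k/4}\{1+v(z)\}$.
Since $\bar K^Jv\le1+e^{-\beta J}v$, the Markov property gives $\Prob_z(\tau>J+k)\le e^{-\epsilon k/4}\{2+e^{-\beta J}v(z)\}$.
A probability is at most its square root, so
\[
\Prob_z(\tau>J+k)\le e^{-\epsilon k/8}\big\{2+e^{-\beta J/2}\sqrt{v(z)}\big\}.
\]
Take $J=\lceil\ell/\epsilon\rceil$ with $\ell\ge8$.
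By~\eqref{eq:eps}, $e^{-\beta J/2}\le(\epsilon/e)^{\ell/4}\le e^{-\ell/4}\epsilon^2$.
If $c\le c_0=\min\{1/16,1/(\ell+1)\}$, then $\eta J\le1$ and $\sum_ke^{(\eta-\epsilon/8)k}\le17/\epsilon$.
Therefore
\[
h(z)\le\frac{e(\ell+35)}\epsilon+17e^{1-\ell/4}\epsilon\sqrt{v(z)}.
\]
It remains to choose $\ell$ so that $17e^{1-\ell/4}\le\delta$.
\end{proof}

\begin{lemma}\label{lem:partner}
For every $\gamma\in(0,1)$,
\[
\Exp[B_t\mid\F_t]\le\Gamma_t+E_t\Big(3+\bar V_t+\frac2{\gamma p}+N\one\{|G_t|<\gamma N\}\Big).
\]
\end{lemma}
\begin{proof}
Let $v_j$ be the value of $v$ for pair $j$ after its move and before reshuffling.
For $j\in C_{t+1}$ this is the value of $V$ at the meeting point.
The summand of $B_t$ with index $i$ vanishes if $\sigma(i)=i$.
If $\sigma(i)=j\ne i$, it is at most
\[
\tfrac12\{(s^i)^2+(s^j)^2\}(\sqrt{v_i}+\sqrt{v_j}).
\]
Expand this product.
The terms with matching indices contribute to $B_t$ at most
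\[
\frac1N\sum_{i\in C_{t+1}}(s^i)^2(1+v_i)\le E_{t+1}+\Gamma_{t+1},
\]
whose conditional expectation is at most $2E_t+\Gamma_t$ by~\eqref{eq:convex}.

Let $Y_i$ be the average of $v_j$ over $j\in C_{t+1}\setminus\{i\}$, or zero if this set is empty.
After averaging over $\sigma$ and using the concavity of the square root, the other terms contribute at most $N^{-1}\sum_{i=1}^N(s^i)^2\sqrt{Y_i}$.
Now
\[
Y_i\le\sum_{j\ne i}\frac{v_j}{1+|C_{t+1}\setminus\{i,j\}|}.
\]
Given $\F_t$, each numerator is independent of its denominator, and the numerators have total mean at most $N(1+\bar V_t)$.
The count in the denominator stochastically dominates $\Bin(k,p)$ with $k=(|G_t|-2)_+$.
We have $\Exp[1/\{1+\Bin(k,p)\}]\le\min[1,1/\{(k+1)p\}]$ and $k+1\ge|G_t|/2$.
Hence
\[
\Exp[Y_i\mid\F_t]\le(1+\bar V_t)\Big(\frac2{\gamma p}+N\one\{|G_t|<\gamma N\}\Big).
\]
Conclude with Jensen's inequality, $\sqrt{xy}\le x+y$ and $S_t\le E_t$.
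\end{proof}

\begin{lemma}\label{lem:rare}
There are $\gamma\in(0,1)$ and $C<\infty$, depending only on $R$, and integrable $\F_t$-measurable variables $\Psi_t\ge0$ such that
\[
N\one\{|G_t|<\gamma N\}\le C\Psi_t,\qquad\Exp[\Psi_{t+1}\mid\F_t]\le(1-\beta/2)\Psi_t+C(1+\bar V_t),
\]
and $\Exp[\Psi_t]\le C$ whenever $\mu_t(V)\le2$.
\end{lemma}
\begin{proof}
As $a\to\infty$, $\sqrt a(\sqrt{a+R}-\sqrt a)/2\to R/4>1$.
We can therefore fix $a>0$ and $\gamma\in(0,1)$ with
\[
\zeta:=\tfrac12(1-\gamma)(\sqrt{a+R}-\sqrt a)-1/\sqrt a>0.
\]
Let $U=\sqrt{a+V}$, $U_*=\sqrt a+1/\sqrt a$, $\bar U_t=M^{-1}\sum_mU(X_t^m)$ and $\Psi_t=N(\bar U_t-U_*)_+^2$.
Then $\Psi_t\le N(a+\bar V_t)$ is integrable.
A pair $(x,y)$ outside $G_t$ has $V(x)+V(y)>R$, so $U(x)+U(y)\ge\sqrt a+\sqrt{a+R}$ by concavity.
Thus $|G_t|<\gamma N$ implies $\bar U_t-U_*\ge\zeta$, which gives the first claim.

Concavity also gives
\[
KU\le\sqrt{U^2+\beta(1-V)}\le U+\frac{\beta(1+a-U^2)}{2U}\le(1-\beta/2)U+\beta U_*/2.
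\]
Any square-integrable $Y$ satisfies $\Exp[Y_+^2]\le(\Exp Y)_+^2+\Var Y$, because $y_+^2\le z_+^2+2z_+(y-z)+(y-z)^2$.
The pairs move independently, so $N\Var(\bar U_{t+1}\mid\F_t)\le a+1+\bar V_t$.
These three inequalities give the second claim.

If $\mu_t(V)\le2$, then $\Exp\bar U_t\le\sqrt{a+2}\le U_*$.
Also, $\bar U_t$ is the mean of two averages, each of $N$ independent variables, so $N\Var\bar U_t\le\mu_t(U^2)\le a+2$.
This gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In this proof $C$ depends only on $R$ and may change between lines.
Let $t_0=\lceil\beta^{-1}\log\{1+\mu_0(V)\}\rceil$, so that $\mu_{t_0}(V)\le2$.
Fix $T\ge0$.
For a non-negative process $Y$ write
\[
\wsum Y=\sum_{k=0}^Te^{\eta k}\,\Exp[Y_{t_0+k}],\qquad\text{and put}\qquad\mathcal E=\wsum E+2/\epsilon.
\]
All such sums below are finite.
We shall show that $\mathcal E\le C/\epsilon$.

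\textbf{Step 1: drift estimates.}
Suppose that $\Exp Y_{t+1}\le(1-b)\Exp Y_t+\Exp Y_t'$, with $Y,Y'\ge0$ and $b\le1$.
Summing and using $e^{-\eta}\ge1-\eta$ gives
\begin{equation}\label{eq:sum}
(b-\eta)\wsum Y\le\Exp Y_{t_0}+\wsum{Y'}.
\end{equation}
This applies with $b=\beta$ and $Y'=\beta E$ to $Y=\Gamma$, by~\eqref{eq:convex}, and to $Y=E\bar V$, because $E_{t+1}\le E_t$.
In both cases $\Exp Y_{t_0}\le2$, so
\begin{equation}\label{eq:step1}
\max\{\wsum\Gamma,\wsum{E\bar V}\}\le\frac{\mathcal E}{1-c}.
\end{equation}
By Lemma~\ref{lem:rare}, \eqref{eq:sum} also applies to $Y=E\Psi$, with $b=\beta/2$ and $Y'=CE(1+\bar V)$.
This gives $\wsum{E\Psi}\le C\mathcal E/\epsilon$.
Lemmas~\ref{lem:partner} and~\ref{lem:rare} then yield
\begin{equation}\label{eq:B}
\wsum B\le C\mathcal E/\epsilon.
\end{equation}

\textbf{Step 2: variance within pairs.}
Summation by parts in $\Delta_t=S_t-S_{t+1}$ gives
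\begin{equation}\label{eq:parts}
\wsum\Delta\le\Exp S_{t_0}+(1-e^{-\eta})\wsum S\le1+c\epsilon\mathcal E.
\end{equation}
Until a pair meets, it moves with $\bar K$ and keeps its value of $d$.
Sort the pairs present at time $t_0+k$ by the last time at which they left the pool.
This gives
\begin{align*}
\Exp Q_{t_0+k}&=\frac1N\Exp\sum_n(d_{t_0}^n)^2\,\Prob_{\bX_{t_0}^n}(\tau>k)\\
&\quad+\frac1N\sum_{j=1}^k\Exp\sum_{n\in C_{t_0+j}}(d_{t_0+j}^n)^2\,\Prob_{\bX_{t_0+j}^n}(\tau>k-j).
\end{align*}
Multiply by $e^{\eta k}$, sum over $k\le T$, and apply Lemma~\ref{lem:waiting} with $c\le c_0$.
By~\eqref{eq:delta}, \eqref{eq:B} and~\eqref{eq:parts},
\begin{equation}\label{eq:Q}
\wsum Q\le\frac L\epsilon+\sqrt2\,\delta\epsilon+e^\eta\Big\{\frac L\epsilon\wsum\Delta+\delta\epsilon\wsum B\Big\}\le\frac{CL}\epsilon+C(cL+\delta)\mathcal E.
\end{equation}

\textbf{Step 3: conclusion.}
Apply Lemma~\ref{lem:poincare} with $\phi=\min(1,V/R)$ and $\theta=(R-4)/4$.
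Since $q_N\ge\epsilon$,
\[
\wsum E\le\frac2\epsilon\wsum\Delta+C\wsum Q+\frac{2+2\theta}R\wsum\Gamma+\frac2R\wsum{E\bar V}.
\]
Inserting~\eqref{eq:step1}, \eqref{eq:parts} and~\eqref{eq:Q} gives
\[
\mathcal E\le\Big\{\frac{R+4}{2R(1-c)}+C(cL+\delta)\Big\}\mathcal E+\frac{CL}\epsilon,
\]
where $C$ does not depend on $c$ or $\delta$.
We have $(R+4)/(2R)<1$.
Choose first $\delta$, which fixes $L$ and $c_0$, and then $c\le c_0$, so that the factor in braces is less than $1$.
These choices depend only on $R$, and they give $\mathcal E\le C/\epsilon$.

Since $E_t$ is non-increasing, $\wsum E\ge\eta^{-1}(e^{\eta T}-1)\Exp E_{t_0+T}$.
Together with $E_t\le1$, this shows that $\Exp E_t\le Ce^{-\eta(t-t_0)}$ for $t\ge t_0$.
The same bound is trivial for $t<t_0$.
Finally, $e^{\eta t_0}\le e^{\beta t_0}\le e\{1+\mu_0(V)\}$, and we take the supremum over $g$.
\end{proof}

\section{From variances to diagnostics}\label{app:diagnostics}
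Subtracting a supporting line at $1$ from $f$ changes none of $D_f$, $\hat D_f$ and $D_f^\infty$, and does not affect our integrability conditions.
We therefore assume from now on that $f\ge0$.

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Split $MW_0$ coordinatewise as $\min(MW_0,L)+(MW_0-L)_+$.
The first part is $L$ times a vector in $[0,1]^M$.
For the second, $H_t$ contracts the $\ell^1$ and $\ell^2$ norms, while centring contracts the $\ell^2$ norm and at most doubles the $\ell^1$ norm.
This gives the bound on $\hat D_\tv$, and for finite $a$ it gives
\[
\Exp[\hat\chi^2(t)]^{1/2}\le L\,\Theta_N(t)^{1/2}+\kappa_a^{a/2}L^{1-a/2}.
\]
Take $L=\kappa_a\Theta_N(t)^{-1/a}$, or let $L\to\infty$ if $\Theta_N(t)=0$.
For $a=\infty$ take $L=\kappa_\infty$, so that the second part vanishes.

Let $z=\mu_0\{\min(\psi,1)\}>0$.
Hoeffding's inequality gives $\Prob(\hat Z<z/2)\le e^{-Mz^2/2}$, and
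\[
MW_0^1\le2\psi(X_0^1)/z+M\one\{\hat Z<z/2\}.
\]
The last term is bounded in every $L^a$, $a<\infty$, uniformly in $N$.
The remaining claims follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:geometric}]
We build a drift function by summing iterates of $K$, a standard device \citep[Chapter~16]{meyn}.
Fix $\lambda\in(\sqrt\rho,1)$ and put $\beta=1-\lambda$.
Choose $\ell\ge1$ so large that $\delta:=\beta\lambda^\ell/\{2\pi(V_0)\}$ satisfies $7C_0(\rho/\lambda)^\ell\le\delta$.
Then choose a compact $\setC$ with $6\pi(\setC^c)\le\beta\lambda^\ell/2$, and set
\[
\varphi=6\cdot\one_{\setC^c}+\delta V_0,\qquad V=\sum_{k=0}^{\ell-1}\lambda^{-k}K^k\varphi.
\]
We have $\varphi\le7V_0$ and $\pi(\varphi)\le\beta\lambda^\ell$, so $\lambda^{-\ell}K^\ell\varphi\le\beta+\delta V_0\le\beta+\varphi$.
Hence
\[
KV=\lambda(V-\varphi+\lambda^{-\ell}K^\ell\varphi)\le(1-\beta)V+\beta.
\]
If $V(x)+V(y)\le5$, then $x,y\in\setC$.
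So Assumption~\ref{ass:drift} holds with $R=5$ and $p=\inf_{\setC\times\setC}\meet$.
The function $V$ is at most a multiple of $V_0$, so $\mu_0(V)<\infty$.

Since $q_N\ge p^2$, Theorem~\ref{thm:main} gives $\sup_N\Theta_N(t)=\mathcal O(e^{-\eta_*t})$ for some $\eta_*>0$.
Let $r_t=MW_t^I$ for an independent uniform index $I$.
Under~\eqref{eq:moment}, $\Exp(r_0-L)_+\le\kappa_a^aL^{1-a}$.
Lemma~\ref{lem:transfer} with $L=e^{\eta_*t/4}$ then shows that $\sup_N\Exp|r_t-1|$ decays exponentially.
The function $f$ is Lipschitz on $[1/2,3/2]$, say with constant $C_f$.
Also $f^a$ is convex, so $\Exp[f(r_t)^a]\le\Exp[f(r_0)^a]$.
By the H\"older and Markov inequalities,
\[
\Exp[\hat D_f(t)]\le C_f\Exp|r_t-1|+\Exp[f(r_0)^a]^{1/a}\,(2\Exp|r_t-1|)^{1-1/a},
\]
which proves the corollary.
The sufficient conditions given for~\eqref{eq:moment} follow from Lemma~\ref{lem:transfer} and the growth of each $f$.
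For the reverse Kullback--Leibler divergence we also use $(-\log MW_0^1)_+\le|\log\psi(X_0^1)|+(\log\hat Z)_+$ and $\Exp\hat Z=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
For $0\le\varphi\le1$ we have $\hat Z\hat D_\tv(t)\ge M^{-1}\sum_m(w_t^m-\hat Z)\varphi(X_t^m)$.
By the affine case of~\eqref{eq:convex}, the expectation of the right-hand side is
\[
\Exp\big[\{\psi(X_0^1)-\hat Z\}K^t\varphi(X_0^1)\big]=(1-1/M)\{\pi(\varphi)-\mu_t(\varphi)\}.
\]
Take the supremum over $\varphi$.
The second claim follows from the Cauchy--Schwarz inequality, since $4\hat D_\tv^2\le\hat\chi^2$ and $\Exp\hat Z^2\le\mu_0(\psi^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:uniform} (Exact rate)}
Take $g=W_0$, so that $ME_t=\|W_t-\bar W\|_2^2$, and write $\varrho=1-q_N/2$.
Every pair belongs to $G_t$, so Lemma~\ref{lem:pool} gives $\Exp[S_{t+1}\mid\F_t]\le\varrho S_t$.
Also,
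\[
\Exp[E_{t+1}\mid\F_t]\le E_t-pQ_t=(1-p)E_t+pS_t.
\]
Solving these recursions gives
\[
\Exp[E_t\mid\F_0]\le(1-p)^tE_0+\frac p{p-q_N/2}\{\varrho^t-(1-p)^t\}S_0\le2\varrho^tE_0,
\]
because the fraction lies in $[1,2]$ and $S_0\le E_0$.

For sharpness, let $\pi$ be non-atomic and $K(x,\cdot)=\pi$.
Let the two chains use a common draw with probability $p$ and independent draws otherwise.
Then $\meet\equiv p$, and the case of equality in Lemma~\ref{lem:pool} gives, for any $g$,
\begin{equation}\label{eq:lower}
\Exp[E_t\mid\F_0]\ge\Exp[S_t\mid\F_0]=\varrho^tS_0.
\end{equation}
For $g=W_0$ and $\mu_0\ne\pi$, we have $S_0>0$ with positive probability.\qed

\section{Proof of Theorem~\ref{thm:slow} (Slower chains)}
Write $e_t=\Exp E_t$, $t'=t+2k+2$ and $b_k(x)=\|K^k(x,\cdot)-\pi\|_\tv$.
A pair moving with $\bar K$ from $(x,y)$ lies in $\setC\times\setC$ after $k$ steps with probability at least $3/4-b_k(x)-b_k(y)$.
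It therefore meets within $k+1$ steps with at least $p$ times this probability.
Since $|d^n|\le1$, we obtain for every $j$
\[
e_j-e_{j+k+1}\ge p\big\{\tfrac34\Exp Q_j-2b(k)\big\}.
\]
Hence $\Exp Q_{t+k}$ and $\Exp\Delta_{t+k}\le\Exp Q_{t+k+1}$ are both at most $\frac4{3p}(e_t-e_{t'})+\frac83b(k)$.

Apply Lemma~\ref{lem:poincare} at time $t+k$ with $\phi=\one_{\setC^c}$ and $\theta=1$.
We have $K^k\phi\le1/8+b_k$ and $E_{t+k}\le E_t$.
By~\eqref{eq:convex}, the last term of the lemma has expectation at most $\frac34e_t+6b(k)$.
Since $2/q_N+5\le7/p^2$, we get, with $\Lambda=10/p^3$,
\[
e_{t'}\le e_{t+k}\le\Lambda(e_t-e_{t'})+\tfrac34e_t+3\Lambda b(k).
\]
Rearrange, use $4(1+\Lambda)\le44/p^3$, and take the supremum over $g$.
This proves the recursion, which then also holds for the non-increasing sequence $\Theta=\sup_N\Theta_N$.

It follows that $\lim_t\Theta(t)\le132p^{-3}b(k)$ for every $k$.
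For any $t_1\ge1$,
\[
b(k)\le\max_{t<t_1}\mu_t(b_k)+\pi(b_k)+\|\mu_{t_1}-\pi\|_\tv.
\]
If $b_k\to0$ pointwise, let $k\to\infty$ and then $t_1\to\infty$.
Dominated convergence gives $b(k)\to0$, so $\Theta(t)\to0$.

If $b(k)=\mathcal O(k^{-r})$, choose $\vartheta\in(0,1)$ with $\varrho:=(1-p^3/44)\vartheta^{-r}<1$.
For large $n$, take $k=\lfloor(1-\vartheta)n/2\rfloor-1$ and $t=n-2k-2\in[\vartheta n,n)$.
Then $n^r\Theta(n)\le\varrho\,t^r\Theta(t)+C$ with $C$ independent of $n$, and $n^r\Theta(n)$ is bounded by induction.\qed

\section{Proof of Theorem~\ref{thm:limit} (Limit of the diagnostic)}
\begin{proof}[Proof of Lemma~\ref{lem:chaos}]
The pair states are initially i.i.d., and their transition commutes with relabelling, so they remain exchangeable.
We argue by induction on $t$, the case $t=0$ being clear.
Let $Y^n$ be the state of pair $n$ after steps (1) and (2) of the next iteration.
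By the induction hypothesis, the law of $Y^{1:\ell}$ converges to $(\nu_t')^{\otimes\ell}$ in total variation for each $\ell$.
If $\alpha_t=0$, then with probability tending to one none of the first $k$ pairs is reshuffled, and the claim follows.

If $\alpha_t>0$, then $|C_{t+1}|\to\infty$ in probability.
Let $i_1<\dots<i_j$ be the elements of $C_{t+1}$ that are at most $k$, and let $J$ be the rest of the pool.
With probability tending to one, $\sigma(i_1),\dots,\sigma(i_j)$ all lie in $J$.
Given this event and $Y^{1:N}$, they form a uniform sample without replacement from $J$, because the law of $\sigma$ is invariant under conjugation.
Given $Y^{1:k}$ and $C_{t+1}$, the states $(Y^n)_{n\in J}$ are exchangeable.
Up to a vanishing error in total variation, we may thus replace the sample by the $j$ smallest elements of $J$.

These elements are at most $\ell$, except on an event whose limiting probability tends to zero as $\ell\to\infty$.
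We may therefore also replace $(Y^n)$ by an infinite i.i.d.\ sequence with law $\nu_t'$.
For that sequence, the pairs $i_1,\dots,i_j$ receive independent partners with law $\lambda_t$, so the first $k$ pairs have law $\nu_{t+1}^{\otimes k}$.
This completes the induction.
The convergence of averages follows from exchangeability and the case $k=2$.
No property of $\psi$ was used.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
(i) Passing from $\nu_t'$ to $\nu_{t+1}$ preserves the law of each member.
The argument for~\eqref{eq:convex} therefore applies to the limit.
For $\varphi\ge0$ and convex $F\ge0$, it gives
\begin{equation}\label{eq:limit-convex}
\Exp[\omega_t\varphi(\xi_t)]=\mu_0(\psi K^t\varphi)=\pi(\varphi),\qquad\Exp[F(\omega_{t+1})]\le\Exp[F(\omega_t)].
\end{equation}
Since $\xi_t\sim\mu_t$, we get $\Exp[\omega_t\mid\xi_t]=(\dd\pi/\dd\mu_t)(\xi_t)$.
Jensen's inequality then gives $D_f^\infty(t)\ge D_f(\pi\|\mu_t)$.

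Take continuous functions $0\le f_L\uparrow f$ with compact supports in $(0,\infty)$.
Since $\hat Z\to1$ in probability, $\sup_w|f_L(w/\hat Z)-f_L(w)|\to0$ in probability.
By Lemma~\ref{lem:chaos},
\[
\hat D_f(t)\ge\frac1M\sum_mf_L(w_t^m/\hat Z)\to\Exp[f_L(\omega_t)]
\]
in probability.
The limit exceeds any $z<D_f^\infty(t)$ once $L$ is large.

For consistency we may take $\varphi\ge0$.
The variable $M^{-1}\sum_mw_t^m\varphi(X_t^m)$ has mean $\pi(\varphi)$.
It dominates $M^{-1}\sum_m\min\{w_t^m\varphi(X_t^m),L\}$, which converges in $L^2$ to a constant.
By~\eqref{eq:limit-convex}, this constant increases to $\pi(\varphi)$ as $L\to\infty$.
So the original variable converges to $\pi(\varphi)$ in $L^1$, and it remains to divide by $\hat Z$.

(ii) For $c>1$ close to $1$, the function $F_c(w)=\max\{f(cw),f(w/c)\}$ is convex and $\mu_0\{F_c(\psi)\}<\infty$.
When $1/c\le\hat Z\le c$, we have $\hat D_f(t)\le M^{-1}\sum_mF_c(w_t^m)$.
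By~\eqref{eq:convex},
\[
\Exp\Big[\frac1M\sum_m\{F_c(w_t^m)-L\}_+\Big]\le\mu_0[\{F_c(\psi)-L\}_+],
\]
and the right-hand side tends to zero as $L\to\infty$.
Truncation and Lemma~\ref{lem:chaos} give $M^{-1}\sum_mF_c(w_t^m)\to\Exp[F_c(\omega_t)]<\infty$ in probability.
As $c\downarrow1$, this limit decreases to $D_f^\infty(t)$.
Together with (i), this proves (ii).

(iii) By (i) and Lemma~\ref{lem:transfer}, $\Exp|\omega_t-1|\le2\sup_N\Exp[\hat D_\tv(t)]\to0$.
The variables $f(\omega_t)$ are uniformly integrable, by~\eqref{eq:limit-convex} with $F=(f-L)_+$.
Hence $D_f^\infty(t)\downarrow0$.
Both $\hat D_f$ and $D_f^\infty$ are non-negative and non-increasing, so for every $T$,
\[
\sup_t|\hat D_f(t)-D_f^\infty(t)|\le\max_{t\le T}|\hat D_f(t)-D_f^\infty(t)|+D_f^\infty(T).
\]
Let $N\to\infty$ and then $T\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:optimal} (Optimal order)}
We use initial weights $g(X_0^m)$ with $g:\mathcal X\to[0,1]$.
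Lemma~\ref{lem:chaos} gives $\liminf_N\Theta_N(t)\ge\Var(\omega_t)$, so it suffices to study the limit~\eqref{eq:meanfield}.
This limit is the same for permutations and derangements.
In both examples below, the two positions are almost surely distinct under every $\nu_t$.
The couplings can therefore be made faithful without changing the limit.

First take the example in~\eqref{eq:lower}, with $V=0$, $\mu_0=\pi$ and $\Var_\pi(g)>0$.
Letting $N\to\infty$ gives $\Var(\omega_t)\ge(1-p/2)^t\Var_\pi(g)/2$, so $\eta\le p$.
This proves the theorem if $p\le\beta/\log(e/\beta)$, and also if $\beta$ is bounded below in terms of $R$.
It remains to construct, for all small $\beta$, an example with local meeting probability at least $\beta$ in which $\eta\le C\beta/\log(e/\beta)$.

The idea is to make chains that are far in the tails join the pool at synchronized times.
They are rare in the population, but at those times they form a fixed fraction of the pool.
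A chain that is paired with one of them is released much later, at another such time, and may be caught again.

\textbf{Step 1: the kernel.}
Put $P=\lfloor1/(4\beta)\rfloor$ and $T=P\lfloor\log(1/\beta)\rfloor$.
A state has three components: a level in $\{0,\dots,T\}$, a label in $\mathbb Z_P\cup\{\star\}$, and an angle in $\mathbb R/\mathbb Z$.
They are updated independently.
A positive level decreases by one.
Level zero jumps to $T$ if a coin with success probability $P^{-2}$ succeeds, and otherwise stays at zero.
The new label is $\star$ with probability $1/2$ and is otherwise uniform on $\mathbb Z_P$.
The new angle is uniform.
The level is a finite irreducible chain, so $K$ has an invariant law $\pi$.
Under $\mu_0$ the level is zero, the label is $\star$ and the angle is uniform.

Let $V=0$ at level zero and $V=2R(1-\beta)^{-\ell}$ at level $\ell\ge1$.
At positive levels $KV\le(1-\beta)V$.
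For small $\beta$ we have $(1-\beta)^{-T}\le e^{2\beta T}\le\beta^{-1/2}$, so at level zero $KV\le2R\beta^{-1/2}P^{-2}\le\beta$.
We also take $\beta$ small enough that $P\ge2$ and $P\le T\le P^2/4$.

\textbf{Step 2: the coupling.}
Each pair has a memory, made of a phase in $\mathbb Z_P$ and a timer in $\{0,\dots,T\}$.
Encode the finitely many memories by distinct non-zero elements of $\mathbb R/\mathbb Z$.
If the second angle minus the first is one of these codes, it determines the memory.
Otherwise the phase is the label of the first member, with $\star$ read as $0$, and the timer is $T$ if either level is positive and $0$ if not.

In a transition the phase increases by one, and a positive timer decreases by one.
Both members use the same coin and receive the same label.
The first receives a uniform angle.
The second receives the same angle, so that they meet, in the following three cases:
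\begin{enumerate}
\item[(a)] both new levels are zero and the label equals the new phase;
\item[(b)] the new levels are equal and exceed $T-P$, the label is $\star$, and the new phase is $0$;
\item[(c)] both new levels are zero, the label is $\star$, and the timer has just passed from $1$ to $0$.
\end{enumerate}
In all other cases, the second angle is the first plus the code of the new memory.
This defines a Markovian coupling of $K$.
If $V(x)+V(y)\le R$, both levels are zero, and (a) has probability $(1-P^{-2})/(2P)\ge\beta$.
So Assumption~\ref{ass:drift} holds for every $p\le\beta$.

Under $\nu_t$ the phase is almost surely $t$ modulo $P$, and meetings of types (b) and (c) occur only at multiples of $P$.
This follows by induction.
A pair formed from the pool has independent uniform angles, so it reads its phase from the label, which gives the correct value in all three cases.
A timer is started only in a pair containing a member from a meeting of type (b), and $P$ divides $T$.

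\textbf{Step 3: the composition of the pool.}
Let $t$ be a positive multiple of $P$.
By the mass of a type of meeting at time $t$ we mean its probability under $\nu_{t-1}'$.
Type (a) has mass at most $1/(2P)$.
Each positive level has probability at most $P^{-2}$ at all times, so type (b) has mass at most $1/(2P)$.
Consequently, the pairs whose timer was started at time $t-T$ have mass at most $1/P$, and type (c) has mass at most $1/(2P)$.

At any time, the pairs with both levels zero have mass at least $1-2TP^{-2}\ge1/2$.
Suppose that such a pair jumps at one of the $P$ times $t-P+1,\dots,t$.
It then cannot meet before time $t$, and it meets at time $t$ by rule (b) with probability $1/2$.
Different jump times lead to different levels at time $t$, so type (b) has mass at least $P\cdot\frac12\cdot P^{-2}\cdot\frac12=1/(4P)$.
It therefore makes up at least $1/6$ of the pool.

\textbf{Step 4: persistence of large weights.}
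Let $g$ be the indicator that the angle lies in $[0,\delta)$, so that $\Exp\omega_t=\delta$.
Let $a_n$ be the mass of pairs that meet at time $nT$, at level zero, with common weight at least $2^{-n}$.
Consider the initial pairs whose first member has weight one, which do not jump, and which first meet at time $T$.
They show that $a_1\ge c_1\delta$, where $c_1>0$ does not depend on $\delta$.

The first member of a pair counted in $a_n$ receives a partner from a meeting of type (b) with probability at least $1/6$.
With probability at least $1/2$, the next $T$ coins of the new pair all fail.
The first member then stays at level zero, and its partner arrives there after more than $T-P$ and at most $T$ steps.
Before step $T$ there are thus fewer than $P$ opportunities for (a), and all are missed with probability at least $1/2$.
At step $T$ the label is $\star$ with probability $1/2$, and the pair meets by rule (c).
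This meeting at most halves the weight of the first member.
Hence $a_{n+1}\ge a_n/48$.

Given $n$, choose $\delta=2^{-n-1}$.
Then
\[
\liminf_N\Theta_N(nT)\ge\Var(\omega_{nT})\ge a_n\,4^{-n-1}\ge c_1\,384^{-n}.
\]
A bound $\mathcal O(e^{-\eta t})$ therefore requires $\eta\le(\log384)/T\le C\beta/\log(e/\beta)$.\qed

\end{document}
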